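# The Size of Pathologies in the Euclidean Preference Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Failures of the $d$-dimensional Euclidean preference model are usually explained by small pathological sub-profiles, such as the circulant on $d+2$ individuals. We ask how large such an explanation may have to be. Every profile whose normalized Kendall tau error is at least $\varepsilon$ contains a sub-profile that is not $d$-Euclidean and has $\tilde O(d^3/\varepsilon)$ individuals and alternatives. Our main result is that this is optimal, up to logarithmic factors, for all large $d$ and all $\varepsilon\le d^{-C}$, where $C$ is an absolute constant. In that range there are profiles with error at least $\varepsilon$ in which any $cd^3/\varepsilon$ individuals can be represented exactly. The same construction determines how well a fitted model serves a new individual. If the population is $d$-Euclidean, a model fitted to $I$ individuals has expected error $\tilde O(d^3/I)$, however many alternatives there are. For large $d$ and $I\ge d^C$, every rule that outputs a $d$-dimensional model has expected error $\Omega(d^3/I)$ on some such population.

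## 1 Introduction

Recommender systems and spatial theories of voting compress rankings into points of a low-dimensional space. In the Euclidean model, individuals and alternatives are placed in $\mathbb R^d$, and each individual ranks the alternatives by distance. Whoever uses the model must decide whether $d$ dimensions are enough, usually after seeing a small part of the population.

Thorburn, Polukarov and Ventre (2022) proposed judging the model by its Kendall tau error, and studied this error through *pathologies*: sub-profiles that have no representation in dimension $d$. They used the circulant pathology of Bogomolnaia and Laslier (2007), in which $d+2$ individuals hold the cyclic shifts of one order on $d+2$ alternatives. Their error bound concerns a uniformly random new preference, and assumes that the fitted profile has at least as many distinct preferences as a model can represent. They leave open what happens for smaller profiles and other distributions, and whether unknown pathologies matter.

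We pursue these issues through three questions.

1. Does a profile with error $\varepsilon$ always contain a small pathology?
2. How large can its smallest pathology be?
3. If a model is fitted to $I$ individuals from an arbitrary population, what is its expected error on a new individual?

**Contributions.** Theorem 1 answers the first question for every $d$ and $\varepsilon$: a random sub-profile with $\tilde O(d^3/\varepsilon)$ individuals and alternatives is very likely a pathology. It also shows that the error of any profile can be estimated from a sample whose size does not depend on the size of the profile.

Each individual and alternative has only $d$ coordinates, so one might expect the true size to be about $d/\varepsilon$. Our main result, Theorem 2, shows that the cube is necessary when $d$ is large and $\varepsilon\le d^{-C}$. Its proof puts the circulant to a new use. Circulants just too small to be pathological force a coordinate system on every representation. In that coordinate system, an individual's ranking can test any one of $\Omega(d)$ bits stored in a single real number.

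Theorem 3 gives an upper bound for the third question that holds for every population. For Euclidean populations, large $d$ and $I\ge d^C$, it shows that the best worst-case error of a $d$-dimensional model is $\tilde\Theta(d^3/I)$.

**Related Work.** No finite list of forbidden sub-profiles characterizes the $d$-Euclidean profiles. This was shown by Chen, Pruhs and Woeginger (2015) for $d=1$ and by Peters (2016) for $d\ge2$. Those results do not relate the size of a pathology to the error. Chatziafratis and Indyk (2023) and Arvanitakis, Chatziafratis and Luo (2026) study how the accuracy of ordinal embeddings depends on the dimension.

The closest precedent for Theorem 1 is due to Gishboliner and Shapira (2016). They show that a graph that is $\varepsilon$-far from a semi-algebraic property has a witness on $\varepsilon^{-c}$ vertices, with $c$ depending on the property. Subsampling theorems for constraint satisfaction, such as that of Bernasconi et al. (2026), concern finite alphabets. The closest precedent for Theorem 3 is the work of Aliakbarpour et al. (2024). They learn a linear representation $\mathbb R^D\to\mathbb R^d$ from $\tilde O(Dd^2/\varepsilon^4)$ classification tasks, and, as we do, control optimal empirical errors by counting sign patterns.

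Our upper bounds also use offset Rademacher averages (Liang, Rakhlin and Sridharan 2015) and greedy insertion (compare Mathieu and Schudy 2008). The lower bound borrows three ideas:

- simulating arithmetic by geometric constraints (Mnëv 1988);
- the tent-map expansion of a square (Yarotsky 2017) and its linear relaxation (Beach, Hildebrand and Huchette 2022);
- random formulas that are locally satisfiable but far from satisfiable (Chvátal and Szemerédi 1988; Bogdanov, Obata and Trevisan 2002).

**Outline.** Section 2 defines the error and states two results that we quote. Section 3 takes the three questions in turn. Section 4 discusses consequences and what remains open.

## 2 Preliminaries

A *preference* is a strict order on a set of $A$ alternatives. A *profile* $\Pi$ is a list of $I$ preferences, and a *culture* $\mu$ is a probability distribution on preferences. We identify a profile with the uniform distribution on its entries. A *sub-profile* is obtained by deleting individuals and alternatives.

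A *model* $x$ gives each alternative $a$ a location $x_a\in\mathbb R^d$, where $d\ge1$. An individual with ideal point $w$ *errs* on $(a,b)$ if $a\ne b$ and the preferred alternative is not strictly closer to $w$.

**Definition 1 (error).** Let $\ell_x(\pi)$ be the minimum over $w$ of the probability that an individual with preference $\pi$ errs on two independent uniform alternatives. Put
$$L_\mu(x)=\mathbf E_{\pi\sim\mu}\,\ell_x(\pi),\qquad e_d(\mu)=\min_x L_\mu(x).$$
A profile or culture is *$d$-Euclidean* if its error $e_d$ is zero. We write $\mathrm{Euclidean}(\Pi)$ for any model that minimizes $L_\Pi$.

A small generic perturbation removes ties and preserves strict comparisons. Hence $e_d(\Pi)$ is $2/(IA^2)$ times the least number of adjacent swaps that make $\Pi$ $d$-Euclidean.

**Definition 2 (pathology size).** A *pathology* is a sub-profile that is not $d$-Euclidean. Let $s_d(\varepsilon)$ be the least $s$ such that every profile with $e_d(\Pi)\ge\varepsilon$ has a pathology with at most $s$ individuals and at most $s$ alternatives.

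In bounds, $C$ and $c$ denote positive absolute constants that may change from line to line. A tilde hides powers of logarithms. We abbreviate
$$\Delta_n=\frac{d^3\log^4(2dn)}{n}.$$

We quote two results.

**(W)** A list of $N$ real polynomials of degree at most $D$ in $k$ variables has at most $(CDN)^k$ sign patterns in $\{-,0,+\}^N$ (Warren 1968; Pollack and Roy 1993).

**(V)** Suppose a family of events in a finite probability space has at most $\Gamma$ traces on any $2m$ points. Let $P_m$ be the empirical measure of $m$ independent draws from $P$. With probability at least $1/2$, every event $E$ in the family satisfies
$$\left|\sqrt{P(E)}-\sqrt{P_m(E)}\right|\le2\sqrt{\log(16\Gamma)/m}.$$
This follows from the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1).

## 3 Three Questions

### 3.1 Does error imply a small pathology?

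We will show that a good model of a random sample extends to the whole profile. Placing a new individual means choosing a side of certain hyperplanes, and placing a new alternative means choosing a side of certain spheres. To treat both at once, call a function on $\mathbb R^d$ *spherical* if it has the form $q(y)=\alpha\|y\|^2+\beta\cdot y+\gamma$.

**Lemma 1 (counting arrangements).** *For spherical functions $q_1,\dots,q_m$, let $\mathcal K$ be the family of sets $J\subseteq[m]$ for which some $y$ has $q_j(y)>0$ for all $j\in J$. At most $\exp(Cmd^2\log(m+d))$ families arise in this way.*

*Proof.* Map $y$ to the point $z=(2y,\|y\|^2-1)/(\|y\|^2+1)$ of the unit sphere in $\mathbb R^{d+1}$. Then $q_j(y)/(\|y\|^2+1)$ is an affine function $h_j(z)$. Add the functions $2\pm z_k$ to the list. Let $U_J$ be the set where the added functions and the $h_j$ with $j\in J$ are positive. Let $V_J$ be the polytope where they are nonnegative.

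Since $U_J$ is open, $J\in\mathcal K$ exactly when $U_J$ meets the unit sphere. By convexity, this holds exactly when $U_J$ is nonempty and $V_J$ has points of norm both less than and greater than $1$.

For each set of functions with linearly independent gradients, call their common zero nearest the origin a *candidate*. The empty set gives the origin. The vertices of $V_J$ are candidates, and so is its point nearest the origin. Also, $U_J$ is nonempty exactly when each defining function is positive at some vertex of $V_J$.

So $\mathcal K$ is determined by which sets are independent, together with the signs of the listed functions and of $\|z\|^2-1$ at the candidates. After multiplication by Gram determinants, these are the signs of $(m+d)^{O(d)}$ polynomials of degree $O(d)$ in the $m(d+2)$ coefficients. Apply (W). ∎

Now fix a matrix $B$ with $n$ rows, finitely many columns, and entries in $\{-1,0,1\}$. A *labelling* declares some columns *live* and gives each live column $b$ a spherical function $q_b$. Column $b$ is *wrong* for row $u$ at the point $y$ if it is live, $B_{ub}\ne0$, and $B_{ub}q_b(y)\le0$. Let $f(u)$ be the minimum over $y$ of the fraction of all columns that are wrong for $u$.

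**Lemma 2 (overfitting).** *For independent uniform signs $\xi_u$ and $0<\lambda\le1$,*
$$\mathbf E\sup_{\text{labellings}}\ \frac1n\sum_u(\xi_u-\lambda)f(u)\le C\Delta_n/\lambda .$$

*Proof.* We first show that, for $1/(4n)\le\gamma\le1$, the vectors $\sqrt f$ have a $\gamma$-cover in the maximum norm of size at most $\exp(H/\gamma^2)$, where $H=Cd^3\log^2(2dn)$.

Draw $m=\lceil Cd\log(2dn)/\gamma^2\rceil$ independent uniform columns, and let $\hat f$ be the version of $f$ computed on them. For a fixed labelling and row, the sets of wrong columns are cut out of a fixed set by homogeneous halfspaces in $\mathbb R^{d+2}$. By Sauer's lemma, over all rows they have at most $n(2m+1)^{d+2}$ traces on $2m$ columns. By (V), each labelling therefore satisfies $\|\sqrt f-\sqrt{\hat f}\|_\infty\le\gamma/2$ with probability at least $1/2$.

Take a maximal family of vectors $\sqrt f$ at pairwise distances greater than $\gamma$, with one labelling for each. This family is a $\gamma$-cover. Some draw of columns is accurate for half of its members, and these have distinct vectors $\hat f$. But $\hat f$ is determined by which drawn columns are live and by the family $\mathcal K$ of their functions $\pm q_b$. Lemma 1 gives the claimed size.

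Put $\gamma_k=2^{-k}$ and $k_0=\lceil\log_2(2n)\rceil$. Given $g=\sqrt f$, take its approximation in the $\gamma_k$-cover, subtract $\gamma_k$, and take positive parts. The result $g^k$ is nonnegative and satisfies $g-2\gamma_k\le g^k\le g$. Set $g^0=0$ and $D^k=(g^k)^2-(g^{k-1})^2$, with squares taken coordinatewise. Then
$$\|D^k\|_2^2\le64\gamma_k^2\sum_uf(u),\qquad \|f-(g^{k_0})^2\|_1\le2,$$
and $D^k$ takes at most $\exp(2H/\gamma_k^2)$ values. Hence
$$\sum_u(\xi_u-\lambda)f(u)\le2+\sum_{k=1}^{k_0}\left(\xi\cdot D^k-\frac{\lambda\|D^k\|_2^2}{64k_0\gamma_k^2}\right).$$
For $t>0$ we have $\mathbf E\exp(2t\,\xi\cdot D)\le\exp(2t^2\|D\|_2^2)$. So the expected maximum of $\xi\cdot D-t\|D\|_2^2$ over $N$ vectors is at most $\log N/(2t)$. Each of the $k_0$ terms thus contributes at most $64k_0H/\lambda$. ∎

We use the lemma as follows. Suppose the rows are independent, identically distributed objects $u_1,\dots,u_n,u'_1,\dots,u'_n$. Suppose also that exchanging $u_j$ with $u'_j$ exchanges their rows and at most permutes the columns. Exchange each pair at random, and apply Lemma 2 to each half of the rows. This gives
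$$\mathbf E\sup_{\text{labellings}}\ \frac1n\sum_{j=1}^n\Big((1-\lambda)f(u'_j)-(1+\lambda)f(u_j)\Big)\le C\Delta_n/\lambda.\tag{1}$$

**Lemma 3 (sampling individuals).** *Let $\Pi$ consist of $I$ independent draws from a culture $\mu$, and put $e=e_d(\mu)$. Then $\mathbf E\,e_d(\Pi)\le e$, and*
$$e\le\mathbf E\,L_\mu(\mathrm{Euclidean}(\Pi))\le\mathbf E\,e_d(\Pi)+C\big(\sqrt{e\Delta_I}+\Delta_I\big).$$

*Proof.* Evaluating an optimal model of $\mu$ on $\Pi$ gives $\mathbf E\,e_d(\Pi)\le e$. The lower bound in the display holds by the definition of $e$.

For the upper bound, let the rows be individuals and the columns be ordered pairs $(a,b)$. An entry records which alternative is preferred, and is zero if $a=b$. A model $x$ labels $(a,b)$ by $\|y-x_b\|^2-\|y-x_a\|^2$, and then $f=\ell_x$. For $\lambda\le1/2$, inequality (1) gives
$$\mathbf E\,L_\mu(\mathrm{Euclidean}(\Pi))\le(1+4\lambda)\,\mathbf E\,e_d(\Pi)+C\Delta_I/\lambda.$$
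Take $\lambda=\min\{1/2,\sqrt{\Delta_I/e}\}$. ∎

We next sample the alternatives too. Draw a list $S$ of $s$ individuals and a sequence of alternatives $a_1,a_2,\dots$, all independently and uniformly. A *placement* of $n$ draws chooses ideal points for $S$ and a location for each of $a_1,\dots,a_n$. Repeated draws may be placed separately. Its *cost* is the sum, over $j<k\le n$, of the fraction of $S$ that errs on draws $j$ and $k$. Two draws of the same alternative contribute nothing.

Let $U_n$ be the least cost, and call $\hat e=U_s/\binom s2$ the *sample error*.

**Theorem 1 (upper bound on pathology size).** *For every profile $\Pi$ with $e=e_d(\Pi)$, and every $s\ge2$,*
$$\mathbf E\,|\hat e-e|\le C\big(\sqrt{e\Delta_s}+\Delta_s\big).$$
*Consequently, for all $d\ge1$ and $0<\varepsilon\le1$,*
$$s_d(\varepsilon)\le C\,\frac{d^3}{\varepsilon}\log^4\frac{2d}{\varepsilon}.$$
*If $e\ge\varepsilon$, a random sample of this size is a pathology with probability at least $0.99$.*

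*Proof.* Fix $S$. Write $e_S=e_d(S)$ for its error over all alternatives, and put $\bar U_n=\mathbf E\,U_n/\binom n2$. An optimal model of $S$ shows that $\bar U_n\le e_S$.

Also $\bar U_n\to e_S$. Indeed, moving all draws of each alternative to the location of a random one of them preserves the expected cost. So some optimal placement keeps repeated draws together, and the empirical frequencies of the alternatives tend to the uniform ones.

Take an optimal placement of $n$ draws, with ideal points $w_i$ and locations $x_k$. Let $\operatorname{ins}(a)$ be the least extra cost of inserting one more draw, of alternative $a$. Inserting $a_j$ at $x_j$ shows that $\sum_{j\le n}\operatorname{ins}(a_j)\le2U_n$.

Apply (1) with rows $a_1,\dots,a_n$ and $n$ fresh draws. The columns are the pairs $(i,k)$, where $i\in S$ and $k$ is any of the $2n$ draws. An entry records how $i$ compares the row with draw $k$, and is zero for equal alternatives. Declare the columns of the original $n$ draws live, with labels $\|x_k-w_i\|^2-\|y-w_i\|^2$. Then $\operatorname{ins}=2nf$. For $\lambda\le1/2$ we obtain
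$$\mathbf E\,U_{n+1}-\mathbf E\,U_n\le\mathbf E\operatorname{ins}(a_{n+1})\le(1+4\lambda)\,n\bar U_n+Cn\Delta_n/\lambda.$$
Since $\binom{n+1}2=\binom n2+n$, optimizing $\lambda$ gives
$$\bar U_{n+1}-\bar U_n\le\frac Cn\big(\sqrt{e_S\Delta_n}+\Delta_n\big).$$
Summing over $n\ge s$ yields $e_S-\bar U_s\le C(\sqrt{e_S\Delta_s}+\Delta_s)$. Average over $S$, using Jensen's inequality and Lemma 3, to get
$$\mathbf E\,\hat e\ge e-C\big(\sqrt{e\Delta_s}+\Delta_s\big).$$

Let $Y$ be the normalized cost of the placement that the sample inherits from an optimal model of $\Pi$. Then $Y\ge\hat e$ and $\mathbf E\,Y=e$. Moreover, $Y$ is an average of indicators of mean $e$, each independent of all but an $O(1/s)$ fraction of the others. So $\operatorname{Var}Y\le Ce/s$. The first claim follows from $|\hat e-e|\le(Y-\hat e)+|Y-e|$.

If the sampled sub-profile is $d$-Euclidean, then $\hat e=0$. By Markov's inequality this has probability at most $C(\sqrt{\Delta_s/e}+\Delta_s/e)$, which proves the other claims. ∎

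Error is therefore always witnessed by a pathology of bounded size. The bound is far larger than the $d+2$ individuals of the circulant. Is that a weakness of the proof?

### 3.2 How large can the smallest pathology be?

We will build a profile with about $1/\varepsilon$ groups of $\Theta(d)$ alternatives. Each group stores $\Theta(d^2)$ real numbers in its locations, and each number stores $\Theta(d)$ bits. An individual expresses one clause about these bits. The difficulty is to make *every* accurate model store bits in this way, while the rankings themselves reveal nothing about them beyond the clauses.

It is convenient to work with inner products and weights. Give the alternatives positive rational weights summing to $1$. In a *linear model* $x$, an individual with vector $w$ gives $a$ the score $w\cdot x_a$. The individual errs on two distinct alternatives unless the preferred one has a strictly higher score. Define $L^{\rm lin}_\mu(x)$ as in Definition 1, drawing alternatives by weight. Call a set of preferences *positively linear* if one linear model represents all of them without error, using vectors $w$ with positive coordinate sum.

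To remove the weights, replace each alternative by numbered copies, in proportion to its weight. Let $\pi^+$ follow $\pi$ and list the copies of each alternative consecutively in numerical order. Let $\pi^-$ be the reverse of $\pi^+$. The culture $\mu^\pm$ draws $\pi$ from $\mu$ and then a uniform sign.

**Lemma 4 (from inner products to distances).**

(a) *If a set of preferences $\pi$ is positively linear, the preferences $\pi^+$ and $\pi^-$ together form a $d$-Euclidean profile.*

(b) *Given a model $x$ of the copies, let $x'$ place each alternative at the location of an independent uniform copy. Then $\mathbf E\,L^{\rm lin}_\mu(x')\le2L_{\mu^\pm}(x)$ for every $\mu$.*

*Proof.* For (a), put copy $j$ of $a$ at $x_a-j\eta(1,\dots,1)$ with $\eta>0$ small. Use the ideal points $\pm tw$ with $t$ large.

For (b), let $w^+$ and $w^-$ be optimal ideal points for $\pi^+$ and $\pi^-$. Suppose $\pi^+$ prefers copy $a$ to copy $b$, and neither individual errs on them. Combining the two inequalities between squared distances gives $(w^+-w^-)\cdot(x_a-x_b)>0$. So the vector $w^+-w^-$ has expected error at most $\ell_x(\pi^+)+\ell_x(\pi^-)$. ∎

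The next lemma fixes the locations of chosen alternatives using only polynomially many individuals. We write $\mathbf e_1,\dots,\mathbf e_d$ for the standard basis, and call $0,\mathbf e_1,\dots,\mathbf e_d$ the *frame*.

**Lemma 5 (circulants force coordinates).** *Let $d\ge3$, $b\ge1$, and let $\mathcal P$ be a finite set of integer points with coordinates at most $2^b$ in absolute value. We can enlarge $\mathcal P$ to a set $\mathcal M$ by adding the frame and $O(|\mathcal P|d^2b)$ auxiliary points, each with one coordinate that may be chosen at will, so that the following holds.*

*There is a set $\mathcal F$ of $O(d^3)$ vectors, none of which ties two distinct points of $\mathcal M$. Each can be taken arbitrarily close to a $0/1$ vector with one or two ones. If a linear model $x'$ represents the rankings of $\mathcal M$ by all the vectors in $\mathcal F$, then after an invertible affine change of coordinates it fixes the frame and satisfies $\|x'_p-p\|_\infty<1$ for all $p\in\mathcal P$.*

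*Proof.* Suppose linear functionals $u_1,\dots,u_k$ rank points $a_1,\dots,a_k$ in the $k$ cyclic shifts of that order, with $u_i$ ranking $a_i$ last. The matrix with entries $u_i(a_j)-u_i(a_{j+1})$, with indices modulo $k$, has positive off-diagonal entries and zero row sums. It generates an irreducible Markov chain. The stationary distribution gives a positive combination of the $u_i$ that is constant on $a_1,\dots,a_k$.

For each $J\subseteq[d]$ of size one or two, split the frame into $\{\mathbf e_k:k\in J\}$ and the rest. Fix an order on each class. For each pair of cyclic shifts, put into $\mathcal F$ a generic perturbation of the indicator vector $\mathbf 1_J$ that orders the two classes by these shifts. Make the perturbations small enough to respect every strict comparison that $\mathbf 1_J$ makes on $\mathcal M$.

In the model $x'$, combine the corresponding functionals over the shifts of the first class, and then over the shifts of the second. We get a functional $u_J$ that is constant on each class and respects all the strict comparisons of $\mathbf 1_J$. The functionals $u_{\{k\}}$ show that the frame is affinely independent in $x'$. Normalize it to $0,\mathbf e_1,\dots,\mathbf e_d$. Then each $u_J$ is a positive multiple of $\mathbf 1_J$. Thus $x'$ preserves every strict comparison of one coordinate, or of a sum of two coordinates, between points of $\mathcal M$.

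We now choose the auxiliary points. Call $X$ an *upper mark* for the integer $n$ in coordinate $k$, with accuracy $\alpha$, if $X_k\ge n-\alpha$ and every normalized $x'$ has $X'_k\le n$. Here $X'$ is the location of $X$ in $x'$. Define lower marks symmetrically. The frame supplies both marks for $0$ and $1$, in every coordinate and with any accuracy.

Suppose $n_1,n_2,n_3$ have all their marks with accuracy $\alpha>0$. For a coordinate $k$, pick $l\ne k$ and add points $X,Y$ with
$$(Y_k,Y_l)=(n_1-2\alpha,\ n_2-2\alpha),\qquad (X_k,X_l)=(n_1+n_2-n_3-7\alpha,\ n_3+2\alpha).$$
Their other coordinates play no role. Comparisons with existing marks force $Y'_k<n_1$, $Y'_l<n_2$ and $X'_l>n_3$. Comparison of the two sums forces $X'_k+X'_l<Y'_k+Y'_l$. So $X$ is an upper mark for $n_1+n_2-n_3$ with accuracy $7\alpha$. Replacing $\alpha$ by $-\alpha$ in the display gives a lower mark.

Each integer $p_k\pm1$ is reached from $0$ and $1$ in $O(b)$ such steps, and each step adds $4d$ points. Start with $\alpha$ so small that the final accuracy is below $1$. The marks for $p_k\pm1$ then force $|p'_k-p_k|<1$. ∎

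We also need to read a bit of a number by linear inequalities, given the number and its square. Put
$$T(\alpha)=\min\{2\alpha,\,2-2\alpha\},\qquad\omega(\alpha)=\alpha(1-\alpha),$$
and let $\langle\alpha\rangle$ be the distance from $\alpha$ to the nearest integer. For $\alpha\in[0,1]$, the iterate $T^J(\alpha)$ is the distance from $2^J\alpha$ to the nearest even integer. Hence
$$\omega(T^J\alpha)=\omega(\langle2^J\alpha\rangle).\tag{2}$$

**Lemma 6 (reading a bit).** *If $\eta\ge0$ and $t_k\le T(t_{k-1})+\eta$ for $k=1,\dots,J$, then*
$$4^J\Big(\omega(t_0)-\sum_{k=1}^J4^{-k}t_k\Big)\ge\omega(T^Jt_0)-4^J\eta.$$
*If $t_k=T^k(t_0)$ for all $k$, the left side equals $\omega(T^Jt_0)$.*

*Proof.* Let $S_J=\sum_{k=1}^J4^{-k}T^k$. Iterating the identity $4\omega=T+\omega\circ T$ gives $\omega=S_J+4^{-J}\omega\circ T^J$, which proves the second claim.

Each $S_J$ is $1$-Lipschitz, so $\alpha+S_{J-1}(\alpha)$ is nondecreasing and $2$-Lipschitz. By induction on $J$,
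$$\sum_{k=1}^J4^{-k}t_k\le\tfrac14\big(t_1+S_{J-1}(t_1)+\eta\big)\le\tfrac14\big(Tt_0+S_{J-1}(Tt_0)+3\eta\big)\le S_J(t_0)+\eta.$$
This proves the first claim. ∎

Below, Boolean variables come in three equal *parts*, and a *clause* is a disjunction of one literal from each part.

**Lemma 7 (encoding a formula).** *There are absolute constants $d_0,C_0,\kappa>0$ with the following property. Let $d\ge d_0$, let $G\ge d^{C_0}$ be an integer, and put $n=\lfloor(d-8)/48\rfloor$. Take $N=Gn^3$ variables in each part.*

*There are weighted alternatives, a culture $\mu_0$ with rational probabilities, and a preference for each clause, such that (a) and (b) hold. For a nonempty list $\Phi$ of clauses, $\mu_\Phi$ draws from $\mu_0$ with probability $4/5$, and otherwise takes the preference of a uniform clause of $\Phi$.*

(a) *For every assignment $\sigma$, the support of $\mu_0$ together with the preferences of all clauses satisfied by $\sigma$ is positively linear.*

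(b) *Every linear model $x'$ determines an assignment $\sigma'$, independently of $\Phi$. If $L^{\rm lin}_{\mu_\Phi}(x')\le\kappa/G$, we can mark at most $N/100$ variables in each part as* spoiled, *so that at most $1/100$ of the clauses of $\Phi$ both avoid the spoiled variables and are violated by $\sigma'$.*

*Proof.* Let $Q$ be the least integer with $Q^n\ge G+2$. Call a quantity *moderate* if its absolute value is at most $2^{(dQ)^C}$ for an absolute constant $C$. We use a precision parameter $Z=2^{(dQ)^{C'}}$. No moderate bound below depends on $Z$, and the integer constant $C'$ is chosen after all of them. We write $\approx$ and $\gtrsim$ for equality and inequality up to a moderate multiple of $1/Z$.

**Step 1: storing the bits.** Index the variables by $(i,g,p,q,j)$. Here $i\in[3]$ is the part, $g\in\{2,\dots,G+1\}$, and $p,q,j\in[n]$. Given $\sigma$, put
$$\theta_{igpq}=\frac12\sum_{j=1}^n\sigma(i,g,p,q,j)\,16^{-j}\in[0,1/30].$$

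Let $\mathcal C\subset\mathbb R^{4n}$ consist of the lists of values at $1,\dots,4n$ of polynomials of degree less than $n$. It is defined by the $3n$ equations saying that the $n$th differences vanish. These differences, together with any $n$ coordinates, form an invertible integer system with moderate entries. Cramer's rule gives:

> (∗) If a vector satisfies the equations of $\mathcal C$ up to $\approx$, and $n$ of its coordinates are $\approx0$, then the whole vector is $\approx0$.

Let $\Theta^{i,g}=\Theta^{i+3,g}$ be the $4n\times n$ matrix whose column $p$ is the element of $\mathcal C$ beginning with $\theta_{igp1},\dots,\theta_{igpn}$.

**Step 2: the ordinary individuals.** These are described by points $v\in\mathbb R^{d-1}$, with the following coordinates:

- a *type* $\tau$;
- for each *register* $r\in[6]$, a number $\gamma_r$ and vectors $\zeta_r,y_r\in\mathbb R^n$ and $z_r\in\mathbb R^{4n}$;
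- numbers $t_{i,k}$ for $i\in[3]$ and $k\in[4n]$.

This uses $48n+7$ coordinates, and any others are idle. We say that $v$ *addresses* $(r,g)$ if $\gamma_r=g$ and $\zeta_r$ lists the base-$Q$ digits of $g$.

There are four classes of ordinary individuals. In the last two, unspecified coordinates are zero and the types are distinct integers from $2$ onwards.

*Range individuals.* There is one for each $v\in\{0,1\}^{d-1}$.

*Calibration individuals.* For each $(r,g)$, there is one for every $v$ that addresses $(r,g)$, has $y_r=0$, and has all other coordinates in $\{0,1\}$.

*Consistency individuals.* There is one for each $(i,g,p)$, with a type encoding $(i,p)$. It addresses $(i,g)$ and $(i+3,g)$, and has $y_i=y_{i+3}=\mathbf e_p$ and $z_i=z_{i+3}=\Theta^{i,g}\mathbf e_p$.

*Clause individuals.* There is one for each possible clause. Let its literals be $\sigma(i,g_i,p_i,q_i,j_i)=b_i$. Its type encodes all the $p_i,q_i,j_i,b_i$. For each $i$, dropping the subscript on $g,p,q,j,b$, it addresses $(i,g)$ and $(i+3,g)$ and has
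$$y_i=\mathbf e_p,\qquad z_i=\Theta^{i,g}y_i,\qquad y_{i+3}=z_{i,q}\mathbf e_p,\qquad z_{i+3}=\Theta^{i,g}y_{i+3}.$$
Thus $z_{i,q}=\theta_{igpq}$ and $z_{i+3,q}=\theta_{igpq}^2$. Write $\beta=b\,16^{-j}/2$ and let $t_{i,0}$ denote the expression $z_{i,q}+\beta$. Set $t_{i,k}=T^k(t_{i,0})$ for $1\le k\le4j$.

An assignment is *admissible* for a clause individual if it satisfies the clause. Every assignment is admissible for the other individuals. All the points lie in a box $\Omega=[-R,R]^{d-1}$, for a moderate integer $R\ge G+1$.

**Step 3: linear checks.** Attach the following conditions to the $O(n^9)$ types.

- Types $0$ and $1$ have the conditions $v_k=0$ and $v_k=1$ for every $k$. An individual satisfies only some of these.
- A consistency type has $y_i=y_{i+3}=\mathbf e_p$ and $z_i=z_{i+3}\in\mathcal C$.
- A clause type has, for each $i$,
$$y_i=\mathbf e_p,\qquad y_{i+3}=z_{i,q}\mathbf e_p,\qquad z_i,z_{i+3}\in\mathcal C,\qquad0\le z_{i,q}\le\tfrac12,$$
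$$t_{i,k}\le2t_{i,k-1},\qquad t_{i,k}\le2-2t_{i,k-1}\qquad(1\le k\le4j).$$
It also has the condition $\rho_1+\rho_2+\rho_3\le8/15$, where
$$\rho_i=4^{4j}\Big(t_{i,0}-z_{i+3,q}-2\beta z_{i,q}-\beta^2-\sum_{k=1}^{4j}4^{-k}t_{i,k}\Big).$$

All the conditions are affine in $v$. At a clause individual's point, Lemma 6 and (2) give $\rho_i=\omega(\langle16^j\theta_{igpq}+b/2\rangle)$. This is at most $1/30$ if literal $i$ is true, and at most $1/4$ in any case. Since $1/30+1/2=8/15$, consistency and clause individuals satisfy all the conditions of their types under every admissible $\sigma$.

Write each condition as inequalities $\varphi\ge0$ with moderate integer coefficients. Let $R_1$ be a moderate integer exceeding every $|\varphi|+1$ on $\Omega$. The *checks* are the following $(dQ)^{O(1)}$ functions:

- $\pm(\tau-\tau_0)$, for each type $\tau_0$;
- $\pm(\zeta_{r,k}-h)$ for $0\le h<Q$, and $\pm(\gamma_r-\sum_kQ^{k-1}\zeta_{r,k})$;
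- $\varphi+R_1(\tau-\tau_0)$, for each inequality $\varphi\ge0$ of each type $\tau_0$.

For a given ordinary individual, each check is either nonnegative for all admissible $\sigma$, or at most $-1$ for all of them. In the first case we say the individual *passes* it.

**Step 4: the alternatives.** Put $K=10d^2R$. The point $v$ represents the vector $w(v)\in\mathbb R^d$ given by
$$w_k=v_k+3kR\quad(k<d),\qquad w_d=K-\sum_{k<d}w_k.$$
On $\Omega$ we have $1\le w_1<\dots<w_d<K$.

Let $v^k$ be the point with $w(v^k)=K\mathbf e_k$. Its coordinates are the integers $v^k_l=-3lR+K\cdot\mathbf 1(l=k)$. Identify an affine function $\varphi$ with the location $Z(\varphi(v^1),\dots,\varphi(v^d))$. This is a bijection between affine functions and $\mathbb R^d$, and $w(v)$ gives that location the score $KZ\varphi(v)$.

For each $(r,g)$ there is a *group* of $4n$ *data alternatives* $a=(r,g,k)$, with functions
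$$\varphi_a(v)=z_{r,k}-(\Theta^{r,g}y_r)_k+\Lambda_a(g-\gamma_r)+o_a.$$
The $o_a$ are distinct numbers in $(-1/Z,0)$. The integers $\Lambda_a\in[1,\Lambda]$ are chosen in Step 5, with $\Lambda$ moderate.

Let $W\ge3$ be a moderate integer that exceeds the absolute value on $\Omega$ of every check and every possible $\varphi_a$. Let $\mathcal P$ consist of:

- six *references*, namely the constants $\pm W$, $\pm1/Z$ and $1\pm1/Z$;
- for the $k$th check $\psi$, the pair of functions $3kW+\psi$ and $3kW-1/Z$.

These locations are integer points. Lemma 5 supplies $\mathcal M\supseteq\mathcal P$ and a set $\mathcal F$ of *frame individuals*. Choose the free coordinates of the auxiliary points to grow so quickly that every $v\in\Omega$ ranks these points above all other alternatives, in one fixed order. Our alternatives are $\mathcal M$ and the data alternatives.

We have $|\mathcal F||\mathcal M|^2\le(dQ)^{C_1}$ for an absolute constant $C_1$, and $Q\le3G^{1/n}$. For sufficiently large $d_0$ and $C_0$ it follows that
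$$|\mathcal F||\mathcal M|^2\le G.\tag{3}$$

**Step 5: the preferences do not depend on $\sigma$.** An ordinary individual ranks $\mathcal M$, from the bottom, as follows. First come $-W$ and $-1/Z$, then the frame in its natural order, then the other references, then the check pairs, and finally the auxiliary points. Within a pair, $3kW+\psi$ is higher exactly when the individual passes $\psi$. None of this depends on the admissible $\sigma$.

If the individual addresses the group of $a$, then $\varphi_a(v)$ is $o_a$ or $1+o_a$, independently of $\sigma$. Otherwise $\varphi_a(v)$ is $\Lambda_a$ times a nonzero integer independent of $\sigma$, plus a remainder. The remainder is bounded by a moderate $W_0\ge2$ that does not depend on $\Lambda$.

The scores of $a$ under $\mathbf e_k$ and $\mathbf e_k+\mathbf e_l$, divided by $Z$, have this second form too. Their integer multipliers are nonzero because $0<2(g+3hR)<K$ for $1\le h<d$.

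We require each of these multiples of $\Lambda_a$ to lie more than $3W_0$ from zero and from the corresponding multiples for the other data alternatives. For $\mathbf e_k$ and $\mathbf e_k+\mathbf e_l$, we also require this distance from the scores of $\mathcal M$ divided by $Z$. Given the other multipliers, each requirement excludes $O(W_0)$ values of $\Lambda_a$. Since $|\mathcal M|\le G$, the number of requirements has a moderate bound independent of $Z$ and $\Lambda$. So we can fix a moderate $\Lambda$ in advance for which independent uniform choices meet all the requirements with positive probability.

Finally, take the vectors of $\mathcal F$ sufficiently close to their $0/1$ vectors. Every individual now has one strict preference, the same for all admissible $\sigma$, and a vector with positive coordinate sum. Let $\mu_0$ choose uniformly among the frame, range, calibration and consistency classes, and then uniformly within the class. This proves (a).

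For the weights, spread $1/3$ uniformly over $\mathcal M$, a further $1/3$ over the six references, and $1/3$ over the data alternatives.

**Step 6: an accurate model obeys the checks.** Fix a linear model $x'$ and an optimal vector for every individual, without reference to $\Phi$. Suppose $L^{\rm lin}_{\mu_\Phi}(x')\le\kappa/G$, with $\kappa<1/45$.

An error within $\mathcal M$ costs an individual at least $1/(9|\mathcal M|^2)$. By (3), no frame individual errs within $\mathcal M$, and only an $O(\kappa)$ fraction of each other class does. Here the clause class is the list $\Phi$. Normalize $x'$ by Lemma 5, and let $\varphi'_a$ be the affine function corresponding to $x'_a$.

An ordinary individual with no error within $\mathcal M$ prefers each $\mathbf e_k$ to $0$. Its vector is therefore positive, and after scaling it equals $w(v')$ for a point with $\|v'\|_\infty\le K$. For $p\in\mathcal P$, Lemma 5 gives $|\varphi'_p(v')-\varphi_p(v')|<1/Z$. Every check $\psi$ that the individual passes thus has $\psi(v')>-3/Z$.

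It follows that its type and addresses are correct up to $\approx$. For a range or calibration individual, $v'\approx v$. For a consistency or clause individual, all the conditions of its type hold at $v'$ up to a moderate multiple of $1/Z$.

**Step 7: most data alternatives act as intended.** Say that an individual *misplaces* a data alternative $a$ if it errs within $\mathcal M$, or errs on $a$ and a reference. For a uniform individual of any class and a uniform $a$, the second event has probability $O(\kappa/G)$. There are $6G$ groups of equal size. So misplacement has probability $O(\kappa)$, both for uniform $a$ and for $a$ uniform in a group that depends on the individual.

Call $a=(r,g,k)$ *sound* if it is misplaced by fewer than half of the range individuals and by fewer than half of the calibration individuals of its group. By Markov's inequality, all but an $O(\kappa)$ fraction of the data alternatives are sound. We claim that a sound $a$ has a moderate vector $c_a$ such that
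$$\varphi'_a(v')\approx z'_{r,k}-c_a\cdot y'_r\tag{4}$$
for every ordinary individual that addresses $(r,g)$ and has no error within $\mathcal M$.

A set containing more than half the vertices of a cube contains an edge in every direction. Range individuals that do not misplace $a$ have $|\varphi'_a(v')|\le W+1$ and $v'\approx v$. If $\Gamma$ is the largest absolute slope of $\varphi'_a$, an edge in the corresponding direction gives $\Gamma\le2(W+1)+\Gamma/2$. So all slopes of $\varphi'_a$ are moderate.

Calibration individuals that do not misplace $a$ place it between the two references next to $z_{r,k}\in\{0,1\}$. Since the slopes are moderate, $\varphi'_a-z_{r,k}\approx0$ at more than half the vertices of the calibration cube. The slopes of this difference in all directions of that cube are therefore $\approx0$. The only other directions are those of $\gamma_r$, $\zeta_r$ and $y_r$, and the address fixes the first two up to $\approx$. This proves (4), with $-c_a$ the vector of slopes in $y_r$.

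**Step 8: decoding.** Let $v^*$ be the point, in the model $x'$, of consistency individual $(i,g,p)$. Put $\theta^*=z^*_{i,q}$, and define
$$\sigma'(i,g,p,q,j)=0\quad\Longleftrightarrow\quad\langle16^j\theta^*\rangle<1/4.$$
Use the value $0$ if this individual or a frame individual errs within $\mathcal M$. The definition does not involve $\Phi$.

Spoil the variables indexed by $(i,g,p)$ if, in group $(i,g)$ or $(i+3,g)$, more than $n$ alternatives are unsound or more than $n$ are misplaced by that consistency individual. Call a clause *careless* if its individual misplaces more than $n$ alternatives in one of its six groups. By Markov's inequality, an $O(\kappa)$ fraction of each part is spoiled and an $O(\kappa)$ fraction of $\Phi$ is careless. Choose $\kappa$ so that both fractions are at most $1/100$.

Take a clause that is not careless and has no spoiled variable. Let $v'$ be its individual's point, and fix $i$. In each of the groups $(i,g)$ and $(i+3,g)$, at least $n$ alternatives $a$ are sound and misplaced by neither the clause individual nor the consistency individual. Both place these between the references $\pm1/Z$, so the left side of (4) is $\approx0$ for both.

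In the first group, this gives $z'_{i,k}\approx c_{a,p}\approx z^*_{i,k}$ for $n$ indices $k$. By (∗), $z'_i\approx z^*_i$. Hence $z'_{i,q}\approx\theta^*$ and $y'_{i+3}\approx\theta^*\mathbf e_p$.

In the second group, it gives $z'_{i+3,k}\approx\theta^*c_{a,p}\approx\theta^*z^*_{i+3,k}$ for $n$ indices $k$. By (∗) and the condition $z^*_{i+3}\approx z^*_i$, we get $z'_{i+3,q}\approx(\theta^*)^2$.

The value $t'_{i,0}$ lies in $[0,1]$ up to $\approx$, and both sides of (2) have moderate Lipschitz constants on $[-1,2]$. Lemma 6 therefore gives
$$\rho_i(v')\gtrsim\omega(\langle16^j\theta^*+b/2\rangle).$$
The three values $\rho_i(v')$ sum to at most $8/15$, up to $\approx$, and $8/45<3/16=\omega(1/4)$. So $\langle16^j\theta^*+b/2\rangle<1/4$ for some $i$. This forces $\sigma'(i,g,p,q,j)=b$. Thus $\sigma'$ satisfies the clause, which proves (b). ∎

**Theorem 2 (lower bound on pathology size).** *There are absolute constants $d_0,C,c>0$ such that the following holds for all $d\ge d_0$ and $0<\varepsilon\le d^{-C}$. There is a profile $\Pi$ with $e_d(\Pi)\ge\varepsilon$ in which every set of at most $cd^3/\varepsilon$ individuals is $d$-Euclidean over all the alternatives. In this range, therefore,*
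$$s_d(\varepsilon)=\tilde\Theta(d^3/\varepsilon).$$

*Proof.* Apply Lemma 7 with $G=\lfloor\kappa/(2\varepsilon)\rfloor$. Let $\Phi$ consist of $C_2N$ independent uniform clauses, where $C_2$ is a large integer constant.

Fix an assignment and a set of at most $N/100$ variables in each part. A random clause avoids the set and is violated with probability at least $0.99^3/8>1/9$. There are at most $4^{3N}$ choices of the assignment and the set. By Hoeffding's inequality, with probability at least $0.9$, every choice leaves more than $1/16$ of the clauses violated and disjoint from the set.

The probability that some $k$ clauses lie within a set of $k$ variables is at most
$$\binom{C_2N}{k}\binom{3N}{k}\Big(\frac kN\Big)^{3k}\le\Big(\frac{23\,C_2k}{N}\Big)^k.$$
For a small constant $c_2>0$, the sum over $1\le k\le c_2N$ is at most $1/3$. Fix a formula $\Phi$ for which neither bad event occurs. By Hall's theorem, any set of at most $c_2N$ of its clauses can be matched to distinct variables occurring in them, and so is satisfiable.

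Let $\Pi$ be a profile with distribution $\mu_\Phi^\pm$. By Lemmas 7(a) and 4(a), any set of at most $c_2N$ of its individuals is $d$-Euclidean. We have $c_2N\ge cd^3/\varepsilon$.

By Lemma 7(b) and the choice of $\Phi$, every linear model has error greater than $\kappa/G$ on $\mu_\Phi$. Lemma 4(b) gives $e_d(\Pi)\ge\kappa/(2G)\ge\varepsilon$. The last claim follows with Theorem 1. ∎

A sample of order $d^3/\varepsilon$ can thus fit perfectly although no model fits the population. Would fewer individuals suffice if we knew that the population was Euclidean?

### 3.3 How large is the error on a new individual?

We return to the experiment of Thorburn, Polukarov and Ventre. A model is fitted to a profile, the alternatives are frozen, and a new individual receives the best available ideal point. We draw the profile and the newcomer from the same culture $\mu$, so the expected error of a model $x$ is $L_\mu(x)$. A *fitting rule* is any map, possibly randomized, from profiles to $d$-dimensional models.

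**Theorem 3 (expected error).** *Let $\Pi$ consist of $I$ independent draws from $\mu$.*

(a) *For all $d$ and $I$, and every culture $\mu$ on any finite set of alternatives,*
$$\mathbf E\,L_\mu(\mathrm{Euclidean}(\Pi))\le e_d(\mu)+C\big(\sqrt{e_d(\mu)\Delta_I}+\Delta_I\big).$$
*In particular, the expected error is $\tilde O(d^3/I)$ if $\mu$ is $d$-Euclidean.*

(b) *For $d\ge d_0$ and $I\ge d^C$, there is a set of alternatives on which every fitting rule has expected error at least $cd^3/I$ for some $d$-Euclidean culture $\mu$.*

*Proof.* Part (a) follows from Lemma 3.

For (b), apply Lemma 7 with $G=\lceil2I/n^3\rceil$, so that $N\ge2I$. Split the variables into $N$ triples, each with one variable from each part. For a uniformly random assignment $\sigma$, let $\Phi_\sigma$ contain the seven clauses on each triple that $\sigma$ satisfies. The culture $\mu^\pm_{\Phi_\sigma}$ is $d$-Euclidean by Lemmas 7(a) and 4(a).

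Run the rule on a sample from this culture. Turn its output into a linear model $x'$ by Lemma 4(b), and let $\sigma'$ be the assignment that $x'$ determines. At least $N/2$ triples supplied no clause to the sample. Conditionally on the sampled individuals and on $x'$, the assignment $\sigma$ is still uniform on these triples.

In expectation, $\sigma'$ agrees with $\sigma$ on one eighth of them. With probability at least $1/2$ it agrees on at most a quarter, and so disagrees on at least $3N/8$ triples. On each such triple it violates a clause of $\Phi_\sigma$.

In that event, whichever $3N/100$ variables are spoiled, a fraction at least $(3/8-3/100)/7>1/100$ of the clauses avoid them and are violated. Lemma 7(b) then gives $L^{\rm lin}_{\mu_{\Phi_\sigma}}(x')>\kappa/G$. By Lemma 4(b), the rule's expected error, averaged over $\sigma$, is at least $\kappa/(4G)\ge cd^3/I$. Some $\sigma$ attains at least the average. ∎

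## 4 Conclusions

An error of $\varepsilon$ in the Euclidean model is always witnessed by a pathology of size $\tilde O(d^3/\varepsilon)$. For large $d$ and $\varepsilon\le d^{-C}$, this size is necessary up to logarithmic factors. For large $d$ and $I\ge d^C$, the same cube governs the best worst-case error of a $d$-dimensional model learned from a Euclidean population.

### 4.1 Implications

**Choosing the dimension.** By Theorem 1, a sample of $\tilde O(d^3/\varepsilon^2)$ individuals and alternatives estimates $e_d(\Pi)$ within $\varepsilon$ with probability $0.99$, for any profile. The sample error can be computed by listing sets of comparisons and deciding their feasibility over the reals (Renegar 1992). This takes time $\exp(\mathrm{poly}(d/\varepsilon))$, which is large but independent of $I$ and $A$.

**Detecting pathologies.** A search for known small pathologies cannot certify that the error is small. The profiles of Theorem 2 contain no circulant of size $d+2$ or more, and no other pathology on at most $cd^3/\varepsilon$ individuals.

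**Inner-product embeddings.** The representations in Lemma 4(a) come from inner products. Conversely, distant ideal points reproduce all strict comparisons of inner products. Both lower bounds therefore hold, in the same ranges, when alternatives are ranked by inner product.

### 4.2 Future Work

Our lower bounds require $\varepsilon\le d^{-C}$ or $I\ge d^C$, with a large constant that we have not optimized. We do not know whether the cube is necessary for constant $\varepsilon$. The construction also uses the dimension exactly, so it does not constrain fitting rules that may use a few more dimensions than the population needs. Finally, Theorem 2 bounds the number of individuals in a pathology from below. The number of alternatives that is needed, and the correct logarithmic factors, remain open.
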